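# Blind Identification of Incoherent Underdetermined Mixtures by Khatri-Rao Alternating Projections with a Random-Product Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Ma, Chiou, Chan and Chi proved that alternating projections (AP) on the Khatri-Rao (KR) subspace almost surely finds a mixing matrix column in one iteration, provided that the matrix is semi-unitary and the model is exact. This paper extends their theorem to non-orthogonal, underdetermined and inexact models. The AP iteration is kept, and its Gaussian initial point is repeatedly multiplied by fresh Gaussian elements of the subspace and projected back. Under a deterministic condition on incoherence, conditioning and subspace error, we prove that this almost surely yields a point from which AP converges linearly to a true column, up to twice the subspace error. For equiangular tight frames, and with high probability for random mixtures, $O(\log^2K)$ expected projections per column suffice when the number of sensors $N$ is large, the number of sources satisfies $N\le K\le N^{3/2}/\log N$, and the subspace error is at most $\min(N/K,K^{-1/4})/\log N$.**

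## I. Introduction

We study the blind identification of an $N\times K$ mixing matrix $A$ from the local covariances of quasi-stationary sources (QSS). These covariances span the KR subspace, and the columns of $A$ are sought through its rank-one elements. Lee et al. [1] (see also [2]) proposed AP for this task. Their Theorem 1 states that, for semi-unitary $A$ and an exact model, a Gaussian initial point almost surely gives a true column in one iteration. Prewhitening can enforce semi-unitarity when $A$ has full column rank, but it cannot do so when $K>N$.

Guarantees for $K>N$ come from two lines of work. The first optimizes directly over the subspace. The subspace power method [3] uses the same criterion as AP. Its deterministic global guarantee [4, Thm. 7] requires $\|A\|_2^2\le 61/60$ for unit-norm columns, which forces $K\le 61N/60$. For random $A$ with many more columns, [4, Thm. 16] needs an initial point in a superlevel set that a random start misses. The semidefinite program of [5] is proved there to find a column of a random $A$ when $K<(2-\eta)N\log N$, for fixed $\eta>0$. The second line lifts the problem to tensors of order six or eight [6]–[8]. It reaches $K$ of order $N^2$ under algebraic nondegeneracy conditions. The fastest of these methods [8], stated for fourth-order tensors, takes $\tilde O(K^2N^3)$ operations.

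This paper shows that steps as cheap as an AP iteration suffice far into the underdetermined range, with no lifting and no randomness in $A$. Our main theorem assumes that an explicit parameter $\Delta$ is at most a small absolute constant, and its case $\Delta=0$ is Theorem 1 of [1]. For well-conditioned incoherent mixtures with $N\le K\le N^{3/2}/\log N$ and a sufficiently accurate subspace, one column costs $\tilde O(KN^2)$ operations in expectation. This is nearly linear in the size of the subspace basis. All columns cost $\tilde O(K^2N^2)$. Up to logarithmic factors, this extends the range of the global guarantees in [4], [5] by a factor $\sqrt N$, and within that range it lowers the operation count of [8] by a factor $N$. The lifting methods still allow more sources, and [7], [8] allow larger errors.

Three ideas are borrowed. Validating a candidate by its objective value is part of [3], [4], which also contain counterparts of our Lemmas 2(a) and 3. The concentration of a product of random diagonal operators on one coordinate is familiar from repeated quantum measurements [9]. Our change of measure is a form of size-biasing [10]. What is new here is the proof that this concentration survives in a KR subspace, whose elements neither commute nor form an algebra.

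## II. Problem Statement

Let $A=[a_1,\ldots,a_K]\in\mathbb C^{N\times K}$, $K\ge2$, have unit-norm columns, and put $A_k=a_ka_k^H$. As in [1], the local covariances after noise covariance removal are

$$R_m=\sum_{k=1}^K d_{mk}A_k,\qquad m=1,\ldots,M. \tag{1}$$

When $K\ge N$, a stationary noise covariance can be removed by subtracting the average over the frames, and $d_{mk}$ is then a centered source power.

We identify matrices with their vectorizations and write $\langle X,Y\rangle=\mathrm{tr}(X^HY)$. The KR subspace is the complex span $\mathcal S$ of $A_1,\ldots,A_K$, and $P$ is its orthogonal projector. We assume the following.

- (A1) The matrices $A_1,\ldots,A_K$ are linearly independent.
- (A2) We are given an orthonormal basis $U_1,\ldots,U_K$ of a subspace $\hat{\mathcal S}$ that is closed under $X\mapsto X^H$.

Let $\hat P$ be the projector onto $\hat{\mathcal S}$. The *subspace error* is the operator norm $\varepsilon=\|\hat P-P\|$. Both projectors commute with conjugate transposition.

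In practice $\hat{\mathcal S}$ is spanned by $K$ leading principal directions of the estimated covariances, and these directions can be chosen Hermitian. If (1) is exact and $[d_{mk}]$ has rank $K$, then $\varepsilon=0$. The task is to estimate each $a_k$, up to a phase, from $\hat{\mathcal S}$. For unit vectors we measure the error by $\angle(a,b)=\arccos|a^Hb|$.

## III. Khatri-Rao Subspace Criterion under Incoherence

We begin with the parameters of the analysis and some estimates for them. We then examine an approximate form of the KR subspace criterion.

### A. Some Basic Estimates

Let $G=[\,|a_j^Ha_k|^2\,]_{j,k}$ be the Gram matrix of the $A_k$. Define

$$\gamma=\lambda_{\min}(G),\qquad \beta=\|A\|_2^2,\qquad \nu=\max_k\Big\|\sum_{j\ne k}|a_j^Ha_k|^2A_j\Big\|_2,$$

and

$$\delta=\frac{\sqrt{\nu\beta}}{\gamma},\qquad \Delta=\delta+\frac{\varepsilon\beta}{\gamma}+\varepsilon^2\sqrt{\frac{N\beta}{\gamma}}. \tag{2}$$

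Thus $\delta=0$ exactly when $A$ is semi-unitary. In terms of the coherence $\mu=\max_{j\ne k}|a_j^Ha_k|$, we have $\nu\le\mu^2\beta$, and hence

$$\delta\le\mu\beta/\gamma. \tag{3}$$

Our last assumption is

- (A3) $\Delta\le10^{-4}$.

No numerical constant in this paper has been optimized.

Put $\theta=\sqrt{\nu/\gamma}$. Since $0<\gamma\le1\le\beta$, we have $\theta\le\theta\sqrt\beta=\delta\sqrt\gamma\le\delta$ and $\delta+\varepsilon\le\Delta$. Let

$$\mathcal D(X)=(a_j^HXa_j)_{j=1}^K,$$

and let $\mathcal D_{-k}(X)$ be this vector with its $k$th entry deleted.

**Lemma 1.** *Under (A1), the following hold for every $k$.*

*i) $\mathcal DP=\mathcal D$, and $\gamma\|PX\|_F^2\le\|\mathcal D(X)\|^2\le\beta\|PX\|_F^2$ for all $X$.*

*ii) $\|\mathcal D_{-k}(a_ky^H)\|\le\sqrt\nu\,\|y\|$ for all $y$. In particular, $\|(G-I)e_k\|\le\sqrt\nu$.*

*iii) If $y\perp a_k$, then $\|P(a_ky^H)\|_F=\|P(ya_k^H)\|_F\le\theta\|y\|$.*

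*iv) If $X\in\mathcal S$, then $\|(I-A_k)Xa_k\|\le\theta\|X\|_F$.*

*v) $\gamma\ge1/(1+\delta\sqrt K)$.*

*Proof:* The kernel of $\mathcal D$ is $\mathcal S^\perp$, and $\mathcal D\mathcal D^*=G$. The entries of $G$ are nonnegative and its row sums are $a_k^HAA^Ha_k\le\beta$. This gives i).

The square of the left side of ii) is $\sum_{j\ne k}|a_j^Ha_k|^2\,y^HA_jy\le\nu\|y\|^2$. The special case is $y=a_k$. If $y\perp a_k$, the $k$th entry of $\mathcal D(a_ky^H)$ vanishes, so i) and ii) give iii). Part iv) follows from iii) and $y^HXa_k=\langle P(ya_k^H),X\rangle$.

Finally, $\gamma\ge1-\|G-I\|_F\ge1-\sqrt{K\nu}\ge1-\delta\gamma\sqrt K$, which is v). ■

### B. Approximate KR Subspace Criterion

The criterion of [1] asks for $aa^H\in\mathcal S$. We say that a unit vector $a$ is *accepted* if

$$\boxed{\ \|aa^H-\hat P(aa^H)\|_F\le 1/10\ } \tag{4}$$

Define the caps

$$\mathcal C_k=\{a:\ \|a\|=1,\ \sin\angle(a,a_k)\le1/5\}.$$

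Their angular radius is below $12^\circ$. By Lemma 1 ii), $\mu^4\le\nu\le\delta^2$. Under (A3) the centers are therefore more than $89^\circ$ apart, and the caps are disjoint.

**Lemma 2. (Identifiability)** *Suppose that (A1)–(A3) hold.*

*(a) Every accepted vector lies in one of the caps.*

*(b) Let $X\in\hat{\mathcal S}$ be nonzero and satisfy*

$$\|\mathcal D_{-k}(X)\|\le\sqrt\gamma\,\|X\|_F/25. \tag{5}$$

*Then a leading left singular vector of $X$ is accepted and lies in $\mathcal C_k$.*

*Proof:* (a) Let $a$ be accepted. Write $H=P(aa^H)=\sum_kc_kA_k$, where $c$ is real, and put $\vartheta=\|aa^H-H\|_F\le0.1+\varepsilon\le0.11$. Then $a^HHa=\|H\|_F^2=1-\vartheta^2$. So the largest eigenvalue of $H$ is at least $1-\vartheta^2$, and the squares of the others sum to at most $\vartheta^2$. Consequently,

$$\mathrm{tr}\,H^3\ge(1-\vartheta^2)^3-\vartheta^3\ge0.962. \tag{6}$$

For an upper bound, put $x=Gc=\mathcal D(H)$, so that $x_k=|a_k^Ha|^2$. Also put $w=G^{1/2}c$ and $\xi_k=(I-A_k)Ha_k$. We have $\|w\|=\|H\|_F\le1$, $\|c\|\le\gamma^{-1/2}$ and $\|x\|\le\sqrt\beta$. Lemma 1 ii) and the inequality $|\sqrt t-1|\le|t-1|$ give

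$$|x_k-c_k|\le\sqrt\nu\,\|c\|\le\theta,\qquad |x_k-w_k|\le\|(G^{1/2}-I)e_k\|\le\sqrt\nu .$$

Now expand

$$\mathrm{tr}\,H^3=\sum_kc_k\|Ha_k\|^2=\sum_kc_kw_k^2+\sum_kc_k(x_k^2-w_k^2)+\sum_kc_k\|\xi_k\|^2 .$$

The first sum is at most $\max_k|c_k|\le\max_kx_k+\theta$. The second is at most $\sqrt\nu\,\|c\|(\|x\|+\|w\|)\le2\theta\sqrt\beta$. By Lemma 1 iv), the third is at most $\theta\|c\|\,\|HA\|_F\le\theta\sqrt{\beta/\gamma}=\delta$. With (6), we obtain $\max_kx_k\ge0.962-4\delta\ge0.96$, as required.

(b) Normalize $\|X\|_F=1$ and let $\alpha=a_k^HXa_k$. The $k$th entry of $\mathcal D(X-\alpha A_k)$ is zero. By (5) and Lemma 1 ii), the remaining entries have norm at most $\sqrt\gamma/25+\sqrt\nu$. Lemma 1 i) and $\|X-PX\|_F\le\varepsilon$ give

$$\|X-\alpha A_k\|_F\le1/25+\theta+\varepsilon\le0.05 .$$

Hence $\|X\|_2\ge|\alpha|\ge0.95$. If $u,u'$ are leading left and right singular vectors, then

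$$\|X\|_2\,(I-A_k)u=(I-A_k)(X-\alpha A_k)u'.$$

Thus $\sin\angle(u,a_k)\le1/19$. The residual in (4) is at most $\|uu^H-A_k\|_F+\varepsilon\le\sqrt2/19+\varepsilon<1/10$. ■

## IV. Alternating Projections with Random Products

An AP iteration of [1] maps a unit vector $a$ to

$$a^+=q_{\max}\big(\hat P(aa^H)\big), \tag{7}$$

where $q_{\max}$ is a unit eigenvector for an eigenvalue of largest modulus. The unimodular factor carried in [1] does not affect this eigenvector, so we omit it. AP contracts on each cap.

**Lemma 3.** *Under (A1)–(A3), every $a\in\mathcal C_k$ satisfies*

$$\sin\angle(a^+,a_k)\le\delta\sin\angle(a,a_k)+1.2\,\varepsilon .$$

*Proof:* Up to a phase, $a=\sqrt{1-s^2}\,a_k+sy$ with a unit vector $y\perp a_k$ and $0\le s\le1/5$. By Lemma 1 iii),

$$\hat P(aa^H)=(1-s^2)A_k+E+E',$$

where $E\in\mathcal S$, $\|E\|_F\le2\theta s+s^2\le s/4$ and $\|E'\|_F\le\varepsilon$. All terms are Hermitian, and $\|E+E'\|_2\le0.06$. By Weyl's inequality, one eigenvalue is at least $0.9$ and all others have modulus at most $0.06$.

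Let $s^+=\|(I-A_k)a^+\|$. Multiply the eigenvector equation by $I-A_k$, and split $a^+$ into its components along and orthogonal to $a_k$. Lemma 1 iv) gives

$$0.9\,s^+\le\theta s/4+\varepsilon+0.06\,s^+,$$

which implies the claim. ■

The remaining difficulty is to reach a cap. We call $W=\sum_l\zeta_lU_l$, with $\zeta\sim\mathcal{CN}(0,I)$, a *Gaussian element* of $\hat{\mathcal S}$. It is the initial point used in [1]. We multiply such elements together, projecting after each multiplication.

| Random-Product Initialization for AP (one run) | |
|---|---|
| given | the basis $U_1,\ldots,U_K$, $X_0=I$, and $n=70+\lceil10\log K\rceil$. |
| for | $t=1,\ldots,n$: |
| | draw an independent Gaussian element $W_t$, |
| | $X_t:=\hat P(W_tX_{t-1})$, |
| | $u_t:=$ a leading left singular vector of $X_t$. |
| output | each $u_t$ that satisfies (4), as an initial point for (7). |

Note that $X_1=W_1$, and that the $X_t$ may be rescaled freely. As usual, we count an $N\times N$ singular value or eigenvalue decomposition as $O(N^3)$ operations. One step of the run then costs $O(KN^2+N^3)$, as does one AP iteration.

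For semi-unitary $A$ and $\varepsilon=0$, a step multiplies $\mathcal D(X)$ entrywise by $\mathcal D(W)$. The next lemma gives the two features of this rule that persist in general. Let $B_k=\hat PA_k/\|\hat PA_k\|_F$. This matrix is Hermitian, and $\|B_k-A_k\|_F\le2\varepsilon$.

**Lemma 4.** *Suppose that (A1)–(A3) hold. Fix $k$ and $X$, and define a linear map on $\hat{\mathcal S}$ by $\mathcal T(W)=\mathcal D_{-k}(\hat P(WX))$. With $\|\mathcal T\|_{\rm HS}^2=\sum_l\|\mathcal T(U_l)\|^2$, we have*

$$\|\mathcal T\|_{\rm HS}\le\|\mathcal D_{-k}(X)\|+2\Delta\sqrt\gamma\,\|X\|_F, \tag{8}$$

$$\|\mathcal T(B_k)\|\le3\Delta\sqrt\gamma\,\|X\|_F. \tag{9}$$

*Proof:* Since $\mathcal DP=\mathcal D$, we have $\mathcal T=\mathcal T_1+\mathcal T_2$ with

$$\mathcal T_1(W)=\mathcal D_{-k}(WX),\qquad \mathcal T_2(W)=\mathcal D_{-k}\big((\hat P-P)(WX)\big).$$

The $j$th entry of $\mathcal T_1(W)$ is $\langle a_j(Xa_j)^H,W\rangle$. Split $Xa_j$ into $(a_j^HXa_j)a_j$ and a vector orthogonal to $a_j$. By Lemma 1 iii), the norm of this functional on $\hat{\mathcal S}$ is

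$$\|\hat P(a_j(Xa_j)^H)\|_F\le|a_j^HXa_j|+(\theta+\varepsilon)\|Xa_j\| .$$

As $\sum_j\|Xa_j\|^2\le\beta\|X\|_F^2$, it follows that

$$\|\mathcal T_1\|_{\rm HS}\le\|\mathcal D_{-k}(X)\|+(\theta+\varepsilon)\sqrt\beta\,\|X\|_F. \tag{10}$$

Next, for any $y$, Lemma 1 i) gives

$$\sum_{i=1}^N\|P(e_iy^H)\|_F^2\le\gamma^{-1}\sum_j|y^Ha_j|^2\le(\beta/\gamma)\|y\|^2 .$$

Therefore

$$\Big(\sum_l\|U_ly\|^2\Big)^{1/2}=\Big(\sum_{i=1}^N\|\hat P(e_iy^H)\|_F^2\Big)^{1/2}\le\big(\sqrt{\beta/\gamma}+\varepsilon\sqrt N\big)\|y\| .$$

Applying this to the columns of $X$ yields

$$\|\mathcal T_2\|_{\rm HS}\le\varepsilon\sqrt\beta\,\big(\sqrt{\beta/\gamma}+\varepsilon\sqrt N\big)\|X\|_F. \tag{11}$$

In each of (10) and (11), the coefficient of $\|X\|_F$ is at most $\Delta\sqrt\gamma$. This proves (8).

For (9), write $B_kX=a_k(X^Ha_k)^H+(B_k-A_k)X$. Lemma 1 i) and ii) give $\|\mathcal T_1(B_k)\|\le(\sqrt\nu+2\varepsilon\sqrt\beta)\|X\|_F$ and $\|\mathcal T_2(B_k)\|\le\varepsilon\sqrt\beta\|X\|_F$. Their sum is at most $3\Delta\sqrt\gamma\|X\|_F$. ■

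We can now state the main result.

**Theorem 1. (Convergence of AP for incoherent $A$)** *There are absolute constants $c_0,C_0>0$ such that the following hold under (A1)–(A3).*

*i) Every output of a run lies in exactly one cap $\mathcal C_k$. The AP iterates started from it satisfy*

$$\sin\angle(a^{(i)},a_k)\le\delta^i/5+2\varepsilon,\qquad i\ge1. \tag{12}$$

*ii) For every $k$, a run outputs a vector in $\mathcal C_k$ with probability at least*

$$p=c_0\,\gamma\,K^{-1-C_0\Delta}. \tag{13}$$

*iii) Independent runs produce an output with probability one. The expected number of steps up to the first output is $O(\gamma^{-1}K^{C_0\Delta}\log^2K)$. If $\Delta=0$, then almost surely $u_1$ is already a column of $A$, up to a phase.*

*Proof:* Part i) follows from Lemma 2(a) and induction with Lemma 3, which also keeps the iterates in $\mathcal C_k$.

For ii), fix $k$ and write $B=B_k$ and $v(X)=\|\mathcal D_{-k}(X)\|^2$. Let $\tau$ be the first $t\in\{1,\ldots,n\}$ at which $X_t$ satisfies (5), with $\tau=\infty$ if there is none. We will see that $X_t\ne0$ almost surely. By Lemma 2(b), it then suffices to show $\Pr(\tau\le n)\ge p$.

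*Step 1: a coordinate that tracks source $k$.* The map $X\mapsto\hat P(BX)$ is self-adjoint on $\hat{\mathcal S}$, because $B$ is Hermitian. Its largest eigenvalue satisfies

$$\lambda\ge\langle B,B^2\rangle=\mathrm{tr}\,B^3\ge1-3\|B-A_k\|_F\ge1-6\varepsilon .$$

Let $Q\in\hat{\mathcal S}$ be a corresponding eigenvector with $\|Q\|_F=1$, and put $\ell(X)=\langle Q,X\rangle$. Then $\langle Q,BX\rangle=\lambda\ell(X)$ for all $X\in\hat{\mathcal S}$.

Let $t\ge1$ and suppose that $\ell(X_t)\ne0$. The functional $W\mapsto\langle Q,WX_t\rangle$ on $\hat{\mathcal S}$ is nonzero at $W=B$. It therefore equals $\sigma_t\langle V_t,W\rangle$ for some $\sigma_t>0$ and some $V_t\in\hat{\mathcal S}$ with $\|V_t\|_F=1$. Evaluating at $B$ gives

$$\cos\phi_t:=|\langle V_t,B\rangle|=\lambda|\ell(X_t)|/\sigma_t. \tag{14}$$

Put $g_1=\ell(W_1)$ and $g_{t+1}=\langle V_t,W_{t+1}\rangle$. Given the past, each $g_t$ is $\mathcal{CN}(0,1)$, and

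$$\ell(X_{t+1})=\sigma_tg_{t+1}. \tag{15}$$

By induction, $\ell(X_t)\ne0$ almost surely for all $t\ge1$. We may thus define

$$r_t=v(X_t)/|\ell(X_t)|^2 .$$

*Step 2: a change of measure.* Let $\mathcal F_t$ be the $\sigma$-field generated by $W_1,\ldots,W_t$. The product $\Lambda_t=\prod_{s\le t}|g_s|^2$ is a positive martingale of mean one. Let $\widetilde\Pr$ be the measure with density $\Lambda_n$, and let $\tilde{\mathrm E}$ be its expectation. Under $\widetilde\Pr$, each $|g_t|^2$ is independent of $\mathcal F_{t-1}$ and has density $ye^{-y}$ on $y>0$.

If $W$ is a Gaussian element, $V\in\hat{\mathcal S}$ has unit norm and $\mathcal T$ is linear, then

$$\mathrm E\big[\,|\langle V,W\rangle|^2\,\|\mathcal T(W)\|^2\big]=\|\mathcal T\|_{\rm HS}^2+\|\mathcal T(V)\|^2. \tag{16}$$

To see this, expand $W$ in an orthonormal basis containing $V$ and use $\mathrm E|g|^4=2$ for $g\sim\mathcal{CN}(0,1)$.

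Let $1\le t<\min(\tau,n)$, so that $\sqrt\gamma\|X_t\|_F<25\sqrt{v(X_t)}$. Apply Lemma 4 with $X=X_t$. It gives

$$\|\mathcal T\|_{\rm HS}\le(1+50\Delta)\sqrt{v(X_t)}.$$

Splitting $V_t$ into its components along and orthogonal to $B$, we also get

$$\|\mathcal T(V_t)\|\le\|\mathcal T(B)\|+\sin\phi_t\,\|\mathcal T\|_{\rm HS}\le(\sin\phi_t+125\Delta)\sqrt{v(X_t)} .$$

By (15), $|g_{t+1}|^2r_{t+1}=\|\mathcal T(W_{t+1})\|^2/\sigma_t^2$. Combining (14), (16) and (A3), we obtain

$$\tilde{\mathrm E}\big[\,|g_{t+1}|^2r_{t+1}\mid\mathcal F_t\big]\le\frac{\cos^2\phi_t\,(1+\sin^2\phi_t+352\Delta)}{\lambda^2}\,r_t\le\rho\,r_t, \tag{17}$$

where $\rho=e^{400\Delta}$. The last step uses $\cos^2\phi\,(1+\sin^2\phi)\le1$. In particular, no control of the angle $\phi_t$ is needed.

Put $Z_t=\rho^{-t}\Lambda_t$, with $Z_0=1$. By (17), the process $(Z_tr_t)_{1\le t\le n}$ stopped at $\tau$ is a nonnegative supermartingale under $\widetilde\Pr$. By (16), its initial mean is at most

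$$\tilde{\mathrm E}\,v(W_1)\le2\sum_{j\ne k}\|\hat PA_j\|_F^2\le2K .$$

*Step 3: a level crossing.* Let $z=5000K/\gamma$. Let $\omega$ be the first $t\le n$ with $Z_t\ge z$, with $\omega=\infty$ if there is none. We bound three events under $\widetilde\Pr$.

First, suppose that $\omega\le n$ and $\omega<\tau$. Since $|\ell(X)|\le\|X\|_F$, we have $r_\omega>\gamma/625$, and so $Z_\omega r_\omega>8K$. By the maximal inequality for nonnegative supermartingales, this event has probability at most $1/4$.

Second, consider the event $\omega>n$. The variable $\log|g_t|^2$ has mean $\Gamma'(2)/\Gamma(2)>0.42$ and variance $\pi^2/6-1<0.65$. Since $\log\rho\le0.04$, the mean of $\log Z_n$ is at least $0.38n$. Lemma 1 v) gives $z\le10^4K^{3/2}$, so $\log z\le0.15n$. By Chebyshev's inequality,

$$\widetilde\Pr(\omega>n)\le\frac{0.65\,n}{(0.23\,n)^2}<\frac15 .$$

Third, consider the event that $\omega\le n$ and $Z_\omega>4z$. Given $\mathcal F_{t-1}$ with $\omega\ge t$, put $y=\rho z/Z_{t-1}\ge1$. Then $\omega=t$ means $|g_t|^2\ge y$, while $Z_t>4z$ means $|g_t|^2>4y$. The second probability divided by the first is

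$$\frac{(1+4y)e^{-4y}}{(1+y)e^{-y}}\le4e^{-3}<\frac15 .$$

Summing over $t$ bounds the probability of the third event by $1/5$.

The event $\mathcal E=\{\tau\le\omega\le n,\ Z_\omega\le4z\}$ thus has $\widetilde\Pr(\mathcal E)\ge1/3$. It is $\mathcal F_\omega$-measurable, and $\Lambda_\omega\le4z\rho^n$ on it. Undoing the change of measure gives

$$\Pr(\tau\le n)\ge\tilde{\mathrm E}\big[\mathbf 1_{\mathcal E}/\Lambda_\omega\big]\ge\frac1{12z\rho^n}.$$

Since $\rho^n\le e^3K^{4000\Delta}$, part ii) holds with $C_0=4000$ and $c_0=e^{-3}/60000$.

For iii), the number of caps hit by the outputs of a run is at most $n$, and its mean is at least $Kp$. A run therefore has an output with probability at least $Kp/n$. The expected number of steps up to the first output is then at most $n^2/(Kp)$.

If $\Delta=0$, the $A_k$ form an orthonormal basis of $\hat{\mathcal S}$. As in [1], $X_1=A\,\mathrm{Diag}(\eta)A^H$ with $\eta\sim\mathcal{CN}(0,I)$. The moduli $|\eta_k|$ are almost surely distinct, so $u_1$ coincides up to a phase with $q_{\max}(X_1)$ and with a column of $A$. ■

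## V. An All-Sources AP-based Algorithm

The all-sources algorithm of [1] removes identified columns by using their orthogonality. No such deflation is needed here, since (13) holds for every column. We simply repeat the run and discard duplicates, as in Table I. Errors therefore do not accumulate from one column to the next.

TABLE I: The random-product AP algorithm.

| | |
|---|---|
| Given | the basis $U_1,\ldots,U_K$, an integer $J\ge1$, and an empty list $\mathcal L$. |
| Step 1. | perform an independent run of the random-product initialization. |
| Step 2. | for each output $u$ in turn, if $\lvert\hat a^Hu\rvert^2<1/2$ for all $\hat a\in\mathcal L$, apply $J$ AP iterations to $u$ and add the result to $\mathcal L$. |
| Step 3. | return $\mathcal L$ if it has $K$ vectors; otherwise go to Step 1. |

**Theorem 2. (Identification of all columns)** *Under (A1)–(A3), the algorithm in Table I stops almost surely. After reordering, its output satisfies $\sin\angle(\hat a_k,a_k)\le\delta^J/5+2\varepsilon$ for all $k$. It uses $KJ$ AP iterations. The number of initialization steps is*

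$$O\big(\gamma^{-1}K^{1+C_0\Delta}\log^2K\big),$$

*both in expectation and with probability at least $1-1/K$.*

*Proof:* Vectors in the same cap are less than $24^\circ$ apart, and vectors in different caps are more than $65^\circ$ apart. Since AP preserves the caps, Step 2 adds a vector exactly when its cap is not yet represented. The accuracy follows from (12). By Theorem 1 ii), some cap is still missing after $m$ runs with probability at most $Ke^{-pm}$. This is at most $1/K$ for $m=\lceil2p^{-1}\log K\rceil$, and summing the tail gives $O(p^{-1}\log K)$ runs in expectation. Each run has $n=O(\log K)$ steps. ■

We next express these guarantees in terms of the number of sources.

**Corollary 1.** *Let $N\to\infty$, with*

$$N\le K\le\frac{N^{3/2}}{\log N},\qquad \varepsilon\le\frac{\min(N/K,\,K^{-1/4})}{\log N},$$

*and let $\hat{\mathcal S}$ satisfy (A2). Suppose that one of the following holds.*

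*(a) $\mu\le C_1/\sqrt N$, $\beta\le C_1K/N$ and $\gamma\ge1/C_1$ for a fixed $C_1$.*

*(b) The $a_k$ are independent and uniform on the unit sphere of $\mathbb C^N$.*

*Then $\gamma^{-1}=O(1)$ and $\Delta=O(1/\log N)$, in case (b) with probability $1-o(1)$ over $A$. For such $A$ and large $N$, the first output takes $O(\log^2K)$ expected steps, each of cost $O(KN^2)$. The algorithm in Table I takes $O(K^2N^2(\log^2K+J))$ expected operations.*

Case (a) includes all equiangular tight frames in this range of $K$, for which $\mu\le N^{-1/2}$, $\beta=K/N$ and $\gamma=1-\mu^2$.

*Proof:* If $\Delta=O(1/\log N)$, then $K^{C_0\Delta}=O(1)$, and the counts follow from Theorems 1 and 2. In case (a), the bound on $\Delta$ follows from (2) and (3). For (b) we use two published estimates.

- *Matrix Chernoff bound* [11]. Let $Y_j$ be independent positive semidefinite $N\times N$ matrices with $\|Y_j\|_2\le R$. Then $\Pr(\|\sum_jY_j\|_2\ge t)\le N2^{-t/R}$ for $t\ge6\|\sum_j\mathrm EY_j\|_2$.
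- *Gram matrix bound* [12, Thm. 5.62]. Let $y_1,\ldots,y_K$ be independent unit vectors in $\mathbb R^d$, $d\ge K$, with $\mathrm E\,y_jy_j^T=I/d$. Their Gram matrix $G_0$ satisfies $\mathrm E\|G_0-I\|_2\le C\big(\log K\cdot\mathrm E\max_k\sum_{j\ne k}\langle y_j,y_k\rangle^2\big)^{1/2}$, with $C$ absolute.

For $j\ne k$ we have $\Pr(|a_j^Ha_k|^2>t)=(1-t)^{N-1}$. Hence $\mu^2\le10\log N/N$ except with probability at most $N^{-2}$.

The Chernoff bound with $Y_j=A_j$ gives $\beta=O(K/N+\log N)$ with probability $1-o(1)$. Next, condition on $a_k$ and take $Y_j=|a_j^Ha_k|^2A_j$ for $j\ne k$, replaced by zero when its norm exceeds $10\log N/N$. Then $\mathrm EY_j\preceq(I+A_k)/(N(N+1))$. A union bound over $k$ gives $\nu=O(K/N^2+\log^2N/N)$ with probability $1-o(1)$.

Finally, let $y_j=(A_j-I/N)/\sqrt{1-1/N}$. These are unit vectors in the real space of traceless Hermitian matrices, of dimension $d=N^2-1$. They have the required second moment, because $\mathrm E(a_j^HHa_j)^2=\|H\|_F^2/(N(N+1))$ for every $H$ in that space. The tail bound for $\mu$ gives $\mathrm E\max_{j\ne k}\langle y_j,y_k\rangle^2=O(\log^2N/N^2)$, so

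$$\mathrm E\|G_0-I\|_2=O\Big(\sqrt{K\log^3N}\,/N\Big)=o(1).$$

Since $G=(1-1/N)G_0+\mathbf 1\mathbf 1^T/N$, we get $\gamma\ge1/2$ with probability $1-o(1)$.

On these events, $\delta=O\big((K/N+\log^2N)/\sqrt N\big)=O(1/\log N)$. The other two terms of $\Delta$ in (2) are $O(1/\log N)$ by the bound on $\varepsilon$. ■

## VI. Examples and Conclusion

Two examples, both with $\varepsilon=0$, show the roles of the hypothesis and of the initialization.

*Example 1: the constant in (A3) cannot be raised to 1.* Take unit vectors in $\mathbb R^2$ at angles $0^\circ$, $60^\circ$ and $120^\circ$. Then $\beta=3/2$, $\nu=3/8$ and $\gamma=3/4$, so $\delta=1$. The KR subspace consists of all symmetric $2\times2$ matrices and is unchanged when the three vectors are rotated. No method that sees only $\mathcal S$ can identify them. Block-diagonal copies give arbitrarily large examples.

*Example 2: a single Gaussian element is not enough, however small $\delta>0$ is required to be.* Fix $0<b<1$ and let $K\to\infty$. Put $N=K+1$, $f=e_N$, $h=b/\sqrt K$, and

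$$a_j=\sqrt h\,f+\sqrt{1-h}\,e_j,\qquad j=1,\ldots,K .$$

Then $\mu=h$, $\beta=1+(K-1)h$ and $\gamma=1-h^2$, so (3) gives $\delta\le b^2+o(1)$. With $\kappa=b^2/(1+b^2)$, we have in spectral norm

$$P(ff^H)=\frac{h}{1+(K-1)h^2}\sum_jA_j=\kappa ff^H+o(1).$$

Lemma 1 i) also gives $\|P(fy^H)\|_F^2\le h/\gamma=o(1)$ for unit $y\perp f$. Hence, if $\sin\angle(a,f)\le\kappa/4$, then $P(aa^H)$ is within $\kappa^2/8+o(1)$ of $\kappa ff^H$ in spectral norm. For large $K$, the eigenvector equation gives

$$\sin\angle(a^+,f)\le\frac{\kappa^2/8}{\kappa-\kappa^2/8}+o(1)<\kappa/4 .$$

So AP never leaves this neighborhood of $f$, although $|f^Ha_j|^2=h\to0$ for every $j$. The dominant eigenvalue of $P(ff^H)$ is simple, and a Gaussian element falls arbitrarily close to $P(ff^H)$ with positive probability. AP run directly on $\mathcal S$ from one Gaussian element therefore fails with positive probability. Theorem 1 applies to this example when $b$ is small, without any prewhitening.

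In summary, random products extend the almost sure convergence of KR subspace AP from exact semi-unitary models to all models satisfying (A1)–(A3), with a final error of at most twice the subspace error. In the settings of Corollary 1, which allow nearly $N^{3/2}$ sources, the initialization needs only $O(\log^2K)$ expected projections per column.
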